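\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\half}{\tfrac12}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Finite termination of a convex dual scheme for the\\ nondegenerate Quadratic-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Acharya and Ginster introduced a family of convex functionals whose minimizers formally solve the necessary conditions of optimal control. For the Quadratic-Quadratic Regulator with positive definite running cost, we give an explicit rule for selecting members of this family such that finitely many exact minimizations produce an exact solution of the necessary conditions. The rule starts from any admissible control. It terminates for every horizon, every integrable forcing and almost every initial state, with no smallness assumption. The solution obtained need not be a global optimum.

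The rule damps the base state and lowers the weight of the co-state. We also analyse the undamped update of the base state. It terminates from every starting point for initial value problems with an energy-conserving quadratic nonlinearity, but it can be trapped on a regulator problem that has exactly one extremal.
\end{abstract}

\section{Introduction}

The necessary conditions of optimal control form a nonlinear two-point boundary value problem, whose solutions we call extremals. Acharya and Ginster \cite{AG} associated with this problem a family of convex functionals of dual variables, parametrized by an auxiliary potential and a base state. Their aim was to solve nonlinear control problems by convex optimization over functions of time alone. For the Quadratic-Quadratic Regulator (QQR), in which both the dynamics and the cost are quadratic, they proved that a minimizer exists if the initial state and the forcing are small and two invertibility conditions hold. The passage from a minimizer to an extremal remained formal. The difficulty is that the dual functional is finite only on a convex subset of the dual space, and a minimizer on the boundary of this set need not satisfy the Euler--Lagrange equations. The question, then, is whether one can find a member of the family with an interior minimizer without knowing an extremal in advance.

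We answer this question for the QQR with positive definite running cost. Start from any control whose trajectory exists on the whole time interval. After each minimization, multiply the state and control just obtained by a fixed, explicit factor $\theta<1$, and use the result as the next base state. Whenever the iterates stall, divide the weight of the co-state in the auxiliary potential by nine. Theorem~\ref{th:main} states that an interior minimizer, and with it an exact extremal, is reached after \emph{finitely many} steps, provided that the extremals below a given cost are nondegenerate. This proviso holds for almost every initial state, and there is no restriction on the horizon or on the size of the data. The functional is the one in \cite{AG}, except that a terminal cost, if present, contributes one boundary term. For a variant of the rule we bound the number of steps in terms of norms of the data, the initial weight and a measure of nondegeneracy (Theorem~\ref{th:count}). Throughout, the convex problems are posed in function spaces and are assumed to be solved exactly.

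The duality scheme goes back to Brenier \cite{Br}, who recovered smooth Euler flows on short time intervals, and base states are due to Acharya \cite{Ac}. Consistency on long intervals is known for base states constructed from a solution \cite{ASZ,VA} and, for strong solutions of conservative initial value problems, with time-dependent weights \cite{Vo}. Vorotnikov and Acharya \cite{VA} proposed to replace the base state repeatedly by the current primal state, and they expect convergence from an arbitrary start. Acharya, Kar and Sukumar \cite{AKS} study such a method numerically for algebraic systems, with restarts when it stalls. We know of no global convergence theorem for these methods. We treat the version in which each convex problem is solved to optimality. It terminates from every base state for a class of initial value problems that includes the Lorenz system and, with a nonlocal auxiliary potential, the two-dimensional Navier--Stokes equations (Theorem~\ref{th:plain}). For the QQR it can fail on an open set of base states (Proposition~\ref{pr:trap}), so the control problem requires a different rule.

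Several ideas from optimization are related to ours. The damping has the effect of adding the cost to a proximal penalty, as in the penalized relaxations of Madani et al.\ \cite{MKLA,MAKA}. Such relaxations are exact near points that satisfy a constraint qualification \cite{MKLA,CAPT}. Here the constraints are the optimality conditions themselves, and the qualification can fail along the way. Penalizing the optimality conditions is an idea found in Di Pillo and Grippo \cite{DG}, and finite termination of proximal methods at sharp minima is classical \cite{Fe}. Sequential convex programming \cite{BLP} produces extremals as accumulation points of an infinite sequence. Moment relaxations \cite{LHPT} approximate the global optimum by convex problems of increasing size. The main new points in our proof are a set of estimates that are uniform as the weight of the co-state tends to zero, and a second-order argument showing that the iterates cannot stall near saddle points indefinitely.

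The paper is organized as follows. Sec.~\ref{sec:primal} writes the necessary conditions as a quadratic equation between Hilbert spaces. Sec.~\ref{sec:dual} identifies a dual minimization with a proximal step and treats the undamped update. Sec.~\ref{sec:qqr} specializes to the QQR and bounds the dual variables. The damped scheme and the main theorem are in Sec.~\ref{sec:main}, and the bound on the number of steps is in Sec.~\ref{sec:count}. Sec.~\ref{sec:example} gives the example in which the undamped update fails.

As for notation, $|\cdot|$ is the Euclidean norm or the induced norm of a linear or bilinear map. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(0,T)$ and of its products with Euclidean spaces, and $\|\cdot\|_*$ for dual norms. For a symmetric bilinear map $F:\R^n\times\R^n\to\R^n$, $Fy$ is the matrix of $F(y,\cdot)$, and $\gamma F$ is the symmetric matrix with $y\cdot(\gamma F)y=\gamma\cdot F(y,y)$. The letter $c$ denotes constants that may change from line to line.

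\section{The necessary conditions for the Quadratic-Quadratic Regulator}\label{sec:primal}

The QQR is the problem
\begin{equation}\label{eq:qqr}
\begin{aligned}
&\text{minimize}\quad J=\half\int_0^T\big(x\cdot Bx+u\cdot Cu\big)\,dt+\half\,x(T)\cdot Gx(T)\\
&\text{subject to}\quad \dot x=f(x,u,t):=A(t)+Mx+Nu+\half F(x,x),\qquad x(0)=x^0 .
\end{aligned}
\end{equation}
Here $x(t)\in\R^n$, $u(t)\in\R^m$, $A\in L^1((0,T);\R^n)$, $M$ and $N$ are matrices, and $F\ne0$ is symmetric and bilinear. The matrices $B,C,G$ are symmetric.

\emph{We assume throughout that $B$ and $C$ are positive definite and that $G$ is positive semi-definite.} Replacing $x,u$ by $B^{1/2}x,C^{1/2}u$, we work in coordinates in which $B$ and $C$ are identity matrices. An \emph{extremal} is then a solution of
\begin{equation}\label{eq:pmp}
\dot x=f(x,u,t),\quad \dot p=x-(M+Fx)^Tp,\quad u=N^Tp,\quad x(0)=x^0,\quad p(T)=-Gx(T).
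\end{equation}
We fix a number $\kappa$ such that
\begin{equation}\label{eq:kappa}
|F(y,y)|\le\kappa|Fy|^2\qquad\text{for all }y\in\R^n .
\end{equation}
It exists because both sides depend only on the component of $y$ orthogonal to the kernel of $y\mapsto Fy$, and $|Fy|$ is a norm on that complement. We call $T,|M|,|N|,|F|,|G|,\kappa$ the \emph{structural constants}.

Let $\Gamma=G^{1/2}$ and $Z=\operatorname{im}G$. The primal variables are
\[
w=(x,u,z)\in W:=L^2((0,T);\R^n)\times L^2((0,T);\R^m)\times Z,\qquad U=(w,p)\in X:=W\times L^2((0,T);\R^n).
\]
The component $z$ stands for $\Gamma x(T)$, so that $J(w)=\half\|w\|^2$. The dual variables are $D=(\gamma,\xi)\in Y:=Y_1\times Y_2$, where
\begin{align*}
Y_1&=\{\gamma\in H^1((0,T);\R^n):\ \gamma(T)=\Gamma\zeta\text{ for some }\zeta\in Z\},\\
Y_2&=\{\xi=(\lambda,\mu,\Gamma\lambda(T))\in W:\ \lambda\in H^1((0,T);\R^n),\ \lambda(0)=0\}.
\end{align*}
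The vector $\zeta$ is determined by $\gamma$. We set $\|D\|_Y^2=\|\dot\gamma\|^2+|\zeta|^2+\|\dot\lambda\|^2+\|\mu\|^2$, and $\|\xi\|$ always means the norm of $W$. Both $\|\gamma\|_\infty$ and $\|\lambda\|_\infty$ are at most $c_0\|D\|_Y$, where $c_0=(T+|G|)^{1/2}$.

With $L_x\xi:=\dot\lambda-(M+Fx)\lambda-N\mu$, define
\begin{equation}\label{eq:E}
\begin{aligned}
\la e(w),\gamma\ra&=-\int_0^T\big(x\cdot\dot\gamma+\gamma\cdot f(x,u,t)\big)\,dt+z\cdot\zeta-x^0\cdot\gamma(0),\\
\la h(U),\xi\ra&=(w,\xi)+(p,L_x\xi),\\
\la\cE(U),D\ra&=\la e(w),\gamma\ra-\la h(U),\xi\ra .
\end{aligned}
\end{equation}
Then $\cE:X\to Y^*$ is a continuous polynomial of degree two, with $\|\cE''\|\le2c_0|F|$. Moreover,
\begin{equation}\label{eq:adj}
e'(w)^*\gamma=\big(-\dot\gamma-(M+Fx)^T\gamma,\,-N^T\gamma,\,\zeta\big),\qquad (e'(w)^*\gamma,\xi)=(\gamma,L_x\xi)\quad\text{for }\xi\in Y_2 .
\end{equation}

Integration by parts shows that $e(w)=0$ exactly when $x\in W^{1,1}$ solves the initial value problem in \eqref{eq:qqr} and $z=\Gamma x(T)$. We then call $w$ \emph{admissible}. In the same way, the zeros of $\cE$ are the extremals. For an extremal, $p$ is bounded and hence lies in $H^1$, and \eqref{eq:pmp} gives
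\begin{equation}\label{eq:mult}
p\in Y_1,\qquad e'(w)^*p=-w .
\end{equation}
An extremal $U$ is \emph{nondegenerate} if $\cE'(U)$ is injective, that is, if the linearization of \eqref{eq:pmp} has only the zero solution.

If $\|x\|\le R$, Gronwall's inequality gives
\begin{gather}
\|\gamma\|_\infty\le\Lambda(R)\,\|e'(w)^*\gamma\|,\qquad \Lambda(R):=c_0\exp\big(|M|T+|F|\sqrt T\,R\big),\label{eq:G1}\\
\|\gamma\|_Y\le c\,\|e'(w)^*\gamma\|,\qquad \|\xi\|_Y\le c\,(\|\mu\|+\|L_x\xi\|),\qquad \|p\|\le c\,(\|w\|+\|h(U)\|_*),\label{eq:G2}
\end{gather}
where $c$ depends on $R$ and the structural constants. For the last inequality, test $h(U)$ with the element $\xi$ for which $\mu=0$ and $L_x\xi=p$. We also need the following standard facts.

\begin{proposition}\label{pr:basic}
\begin{enumerate}
\item[(i)] If $(w_j)$ is bounded and $\cE(U_j)\to0$, then a subsequence of $(U_j)$ converges in $X$ to an extremal.
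\item[(ii)] If an admissible $w$ exists, then \eqref{eq:qqr} has a minimizer, and the minimizer is the $w$-component of an extremal.
\item[(iii)] For every $U$, the operator $\cE'(U)$ is Fredholm of index zero.
\item[(iv)] With the other data fixed, all extremals are nondegenerate for Lebesgue almost every $x^0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:G2}, $(p_j)$ is bounded. Testing with compactly supported $\gamma$ and $\lambda$ shows that $(\dot x_j,\dot p_j)$ is the sum of a sequence bounded in $L^1$ and a sequence tending to zero in $H^{-1}$. Thus $(x_j,p_j)$ is the sum of a sequence bounded in $W^{1,1}$ and a sequence tending to zero in $L^2$, and it is precompact in $L^2$. Also $u_j-N^Tp_j\to0$, and $Z$ has finite dimension. The limit is an extremal because $\cE$ is continuous.

(ii) Along a minimizing sequence, $x_j$ is bounded in $W^{1,1}$. For a subsequence, $w_j$ converges weakly and $x_j$ converges strongly in $L^2$, so the limit $w$ is admissible and optimal. By \eqref{eq:G2}, $e'(w)$ is onto. The multiplier rule gives $p$ satisfying \eqref{eq:mult}, and then $h(w,p)=0$ by \eqref{eq:adj}.

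(iii) For $V=(\delta x,\delta u,\delta z,\delta p)$,
\[
\la\cE'(U)V,D\ra=-(\delta x,\dot\gamma)+\delta z\cdot\zeta-(\delta p,\dot\lambda)-(\delta u-N^T\delta p,\mu)+O\big(\|V\|(\|\gamma\|_\infty+\|\lambda\|_\infty)\big).
\]
The first four terms define an isomorphism $X\to Y^*$. The remainder is compact because $H^1$ embeds compactly in $C([0,T])$.

(iv) Solve the first three equations of \eqref{eq:pmp} backwards from $(x,p)(T)=(\eta,-G\eta)$. The set of $\eta$ for which the solution exists on $[0,T]$ is open, and on this set $\eta\mapsto x(0)$ is smooth. A degenerate extremal gives a critical point of this map with critical value $x^0$. The claim follows from Sard's theorem.
\end{proof}

\section{The dual variational principle and changes of the base state}\label{sec:dual}

In this section $X$ and $Y$ are arbitrary Hilbert spaces, $\|\cdot\|$ is the norm of $X$, and $\cE:X\to Y^*$ is a continuous polynomial of degree two with $\|\cE''\|\le\omega$. For a base state $\bar U\in X$, the pre-dual and dual functionals with quadratic auxiliary potential are
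\[
\widehat S[U,D]=\la\cE(U),D\ra-\half\|U-\bar U\|^2,\qquad \tilde S[D]=\sup_{U\in X}\widehat S[U,D].
\]
The function $\widehat S[\cdot,D]$ is concave exactly when $D$ lies in
\[
\cK=\{D\in Y:\ \la\cE''[V,V],D\ra\le\|V\|^2\text{ for all }V\in X\},
\]
and $\tilde S=+\infty$ outside $\cK$. The set $\cK$ is closed and convex, does not depend on $\bar U$, and contains the ball of radius $1/\omega$ about the origin. We measure the residual of $U$ by
\begin{equation}\label{eq:Phi}
\Phi(U):=\sup_{D\in\cK}\big(-\la\cE(U),D\ra\big)\ \ge\ \omega^{-1}\|\cE(U)\|_* .
\end{equation}

A \emph{step from $\bar U$} is a saddle point $(U,D)$ of $\widehat S$ on $X\times\cK$. Equivalently, $D\in\cK$ and
\begin{align}
\la\cE'(U)V,D\ra&=(U-\bar U,V)\quad\text{for all }V\in X,\label{eq:dtp}\\
-\la\cE(U),D\ra&=\Phi(U).\label{eq:comp}
\end{align}
Equation \eqref{eq:dtp} is the dual-to-primal (DtP) relation of \cite{AG}. If $D\in\partial\cK$, it may have several solutions, and \eqref{eq:comp} restricts the choice among them. Our results hold for every choice of steps. We call $U$ the \emph{output} of the step, and we call the step \emph{interior} if $D$ lies in the interior of $\cK$.

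\begin{proposition}\label{pr:prox}
\begin{enumerate}
\item[(i)] If $(U,D)$ is a step, then $D$ minimizes $\tilde S$ on $Y$, and $U$ minimizes the convex functional $\Phi+\half\|\cdot-\bar U\|^2$ on $X$.
\item[(ii)] If the step is interior, then $U$ is the only solution of \eqref{eq:dtp}, and $\cE(U)=0$.
\item[(iii)] Let $\cE(U_*)=0$. Suppose that the elements $D\in\cK$ which satisfy \eqref{eq:dtp} for some $U$ with $\|U-\bar U\|\le\|U_*-\bar U\|$ form a bounded set. Then a step from $\bar U$ exists.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $D'\in\cK$ we have $\tilde S[D']\ge\widehat S[U,D']\ge\widehat S[U,D]=\tilde S[D]$. The second functional is the supremum of the convex functions $-\widehat S[\cdot,D']$ over $D'\in\cK$. Its value at any $U'$ is at least $-\widehat S[U',D]\ge-\widehat S[U,D]$, which is its value at $U$.

(ii) A linear functional that attains its minimum over $\cK$ at an interior point vanishes. Hence $\cE(U)=0$. Since $(1+\epsilon)D\in\cK$ for some $\epsilon>0$, the function $\widehat S[\cdot,D]$ is strictly concave.

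(iii) We use the following fact \cite[Ch.~VI, Prop.~2.2]{ET}. A continuous concave-convex function on a product of nonempty closed convex subsets of Hilbert spaces has a saddle point if the second set is bounded and if, for some value of the second variable, the function tends to $-\infty$ at infinity in the first. Thus $\widehat S$ has a saddle point $(U,D)$ on $X\times(\cK\cap\{\|D\|_Y\le r\})$ for every $r>0$. It satisfies \eqref{eq:dtp}, and $\widehat S[U_*,D]\le\widehat S[U,D]\le\widehat S[U,0]$ gives $\|U-\bar U\|\le\|U_*-\bar U\|$. By hypothesis, $\|D\|_Y<r$ when $r$ is large. Then $D$ is a local, and hence a global, minimizer of the affine function $\widehat S[U,\cdot]$ on $\cK$.
\end{proof}

The \emph{undamped scheme} starts from $U_0\in X$, takes a step $(U_{k+1},D_{k+1})$ from the base state $U_k$, and stops at the first interior step. By Proposition~\ref{pr:prox}(i), it is the proximal point method for $\Phi$. In particular,
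\begin{equation}\label{eq:desc0}
\Phi(U_{k+1})+\half\|U_{k+1}-U_k\|^2\le\Phi(U_k).
\end{equation}

\begin{theorem}\label{th:plain}
Assume that $\cE$ has a zero and that
\begin{enumerate}
\item[(a)] preimages of bounded sets under $\cE$ are bounded;
\item[(b)] for each $R$ there is $\beta_R>0$ such that $\|\cE'(U)^*D\|\ge\beta_R\|D\|_Y$ whenever $\|U\|\le R$.
\end{enumerate}
Then, for every $U_0\in X$, the undamped scheme is well defined and stops at a zero of $\cE$ after finitely many steps.
\end{theorem}

\begin{proof}
Steps exist by (b) and Proposition~\ref{pr:prox}(iii). If $U_*$ is a zero, then $\Phi(U_1)\le\half\|U_*-U_0\|^2$. By \eqref{eq:desc0}, \eqref{eq:Phi} and (a), all iterates lie in some ball $\|U\|\le R$. A step that is not interior has $\|D_{k+1}\|_Y\ge1/\omega$, so \eqref{eq:dtp} gives $\|U_{k+1}-U_k\|\ge\beta_R/\omega$. By \eqref{eq:desc0}, this happens for at most $\omega^2\beta_R^{-2}\|U_*-U_0\|^2$ indices $k\ge1$.
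\end{proof}

\begin{remark}\label{rem:ivp}
The hypotheses of Theorem~\ref{th:plain} hold for the following initial value problems, for all data and all $T$.
\begin{enumerate}
\item Consider the state equation in \eqref{eq:qqr} with a fixed control $u\in L^2$. Suppose that $F$ \emph{conserves energy}, meaning that $Py\cdot F(y,y)=0$ for all $y$ and some symmetric positive definite $P$. This covers the Lorenz system and Galerkin truncations of the Euler and Navier--Stokes equations. Take $X=L^2$, $Y=\{\gamma\in H^1:\gamma(T)=0\}$ and $\cE=e$, with $G=0$. Then (b) is contained in \eqref{eq:G2}. For (a), put $y(t)=x^0+\int_0^tf(x,u,s)\,ds$ and $r=x-y$. Then $\la\cE(x),\gamma\ra=-(r,\dot\gamma)$, so $\|r\|=\|\cE(x)\|_*$. From $\dot y=f(y+r,u,t)$ and energy conservation,
\[
\frac{d}{dt}\,(y\cdot Py)\le c\,(1+|A|+|u|+|r|^2)(1+y\cdot Py).
\]
Gronwall's inequality gives (a). The same estimate with $r=0$ shows that the solution exists on $[0,T]$.

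\item Consider the Navier--Stokes equations on a smooth bounded planar domain, with the usual solenoidal spaces $\mathsf V\subset\mathsf H$, see \cite[Ch.~III]{Te}. For $v^0\in\mathsf H$ and $\mathsf f\in L^2(0,T;\mathsf V^*)$, take
\begin{gather*}
X=L^2(0,T;\mathsf V)\cap H^1(0,T;\mathsf V^*),\qquad Y=L^2(0,T;\mathsf V)\times\mathsf H,\\
\cE(v)=\big(\dot v-\nu\Delta v+\operatorname{div}(v\otimes v)-\mathsf f,\ v(0)-v^0\big).
\end{gather*}
This map is continuous because $X$ embeds in space-time $L^4$. If $\cE(v)$ is bounded, the energy estimate bounds $v$ in $L^\infty\mathsf H\cap L^2\mathsf V\subset L^4$, and the equation then bounds $\dot v$. This is (a). The inequality $|\int(y\cdot\nabla)v\cdot y|\le c\|y\|_{\mathsf H}\|y\|_{\mathsf V}\|v\|_{\mathsf V}$ and Gronwall's inequality show that $\cE'(v)$ is invertible, with an inverse bounded in terms of $\|v\|_X$. This gives (b). Lemoine and M\"unch \cite{LM} use such estimates for a damped Newton method. The auxiliary potential here is the squared norm of $X$, not the pointwise potential of \cite{ASZ}.
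\end{enumerate}
\end{remark}

Hypothesis (b) can fail for the boundary value problem \eqref{eq:pmp}. Sec.~\ref{sec:example} shows that the conclusion can fail as well.

\section{The convex dual problem for the Quadratic-Quadratic Regulator}\label{sec:qqr}

We return to the map \eqref{eq:E} and apply Sec.~\ref{sec:dual} with the norm
\[
\|U\|_b^2=\|w\|^2+b\|p\|^2,\qquad 0<b\le1 .
\]
We call $b$ the \emph{weight}, and write $\cK_b$ and $\Phi_b$. Let $\tilde S_Q$ be the integral expression for the dual functional in \cite[Sec.~4]{AG}, with $a_x=a_u=1$, $a_p=b$ and $\lambda^0=0$. Maximization over $z$ gives
\[
\tilde S[D]=\tilde S_Q[D]+\half|\zeta-\Gamma\lambda(T)|^2+\bar z\cdot(\zeta-\Gamma\lambda(T)).
\]
Thus $\tilde S$ extends $\tilde S_Q$ from the subspace $\gamma(T)=G\lambda(T)$ used in \cite{AG}, which has codimension $\operatorname{rank}G$ in $Y$. For $G=0$ the two variational problems are identical.

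The quadratic part of $-2\widehat S$ in $(x,p)$ is given by the matrix
\[
\K(t)=\begin{bmatrix}I+\gamma F&-(F\lambda)^T\\-F\lambda&bI\end{bmatrix}.
\]
Hence $D\in\cK_b$ if and only if $\K\ge0$ on $[0,T]$, that is,
\begin{equation}\label{eq:schur}
(F\lambda)^T(F\lambda)\le b\,(I+\gamma F)\quad\text{on }[0,T].
\end{equation}
Since $\K$ is continuous in $t$, affine in $D$ and positive definite at $D=0$, a step is interior if and only if $\K(t)$ is positive definite for every $t\in[0,T]$.

We record four consequences of \eqref{eq:schur}. First, $\cK_b$ and $\Phi_b$ are nondecreasing in $b$. Second, if $(\gamma,\xi)\in\cK_b$, then $(\gamma,0)\in\cK_b$. Third,
\begin{equation}\label{eq:scale}
(\gamma,\xi)\in\cK_b\iff(\gamma,\xi/3)\in\cK_{b/9}.
\end{equation}
Fourth, $\cK_b$ contains every $(\gamma,0)$ with $|F|\|\gamma\|_\infty\le1$ and every $(0,\xi)$ with $|F|\|\lambda\|_\infty\le\sqrt b$. Therefore
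\begin{equation}\label{eq:sharp}
|\la e(w),\gamma\ra|\le|F|\,\|\gamma\|_\infty\Phi_b(U),\qquad \|e(w)\|_*+\sqrt b\,\|\cE(U)\|_*\le c\,\Phi_b(U).
\end{equation}

The DtP relation \eqref{eq:dtp} reads
\begin{equation}\label{eq:dtpq}
e'(w)^*\gamma-\xi+\big((F\lambda)^Tp,0,0\big)=w-\bar w,\qquad L_x\xi=-b\,(p-\bar p).
\end{equation}
Taking the scalar product of the first equation with $\xi$ and using \eqref{eq:adj}, we obtain
\begin{equation}\label{eq:id}
\|\xi\|^2+(w-\bar w,\xi)=(p,F(\lambda,\lambda))-b\,(\gamma,p-\bar p).
\end{equation}

\begin{proposition}\label{pr:bound}
Let $0<b\le1$, and let $D\in\cK_b$ and $U$ satisfy \eqref{eq:dtpq}, with $\|U\|_b,\|\bar U\|_b\le\rho$. Then
\[
\|D\|_Y\le c,\qquad \|F\lambda\|_\infty+\|L_x\xi\|\le c\sqrt b,
\]
where $c$ depends only on $\rho$ and the structural constants. If an admissible $w$ exists, then steps exist for every base state and every weight.
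\end{proposition}

\begin{proof}
Put $s=1+\|\gamma\|_\infty$. By \eqref{eq:schur}, $\|F\lambda\|_\infty^2\le cbs$. Since $\sqrt b\|p\|\le\rho$, \eqref{eq:dtpq} and \eqref{eq:G1} give $s\le c(1+\|\xi\|+\sqrt s)$, and hence $s\le c(1+\|\xi\|)$. By \eqref{eq:id} and \eqref{eq:kappa},
\[
\|\xi\|^2\le2\rho\|\xi\|+cbs\,(\|p\|+\|\bar p\|)\le c\,(1+\|\xi\|).
\]
So $\|\xi\|$ and $s$ are bounded, and $\|F\lambda\|_\infty\le c\sqrt b$. Now \eqref{eq:dtpq} gives $\|e'(w)^*\gamma\|\le c$ and $\|L_x\xi\|\le c\sqrt b$, and \eqref{eq:G2} bounds $\|D\|_Y$. The last assertion follows from Propositions~\ref{pr:basic}(ii) and \ref{pr:prox}(iii).
\end{proof}

\section{Finite termination for the Quadratic-Quadratic Regulator}\label{sec:main}

Let $w_0$ be admissible. Fix $R>\|w_0\|$, and choose $\tau$ and $\theta$ such that
\begin{equation}\label{eq:tau}
0<\tau\le\half,\qquad \tau\,|F|\,R\,\Lambda(R)\le\half,\qquad \theta=1-\tau .
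\end{equation}
Unless stated otherwise, constants in this section and the next depend only on $R$, $\tau$ and the structural constants.

A \emph{damped step from $w^-\in W$} is a step from the base state $(\theta w^-,0)$. We measure progress by
\[
\Psi_b(U):=\tau J(w)+\tfrac b2\|p\|^2+\Phi_b(U).
\]
Proposition~\ref{pr:prox}(i) and the identity
\begin{equation}\label{eq:square}
\|w-\theta w^-\|^2=\tau\|w\|^2+\theta\|w-w^-\|^2-\tau\theta\|w^-\|^2
\end{equation}
show that the output $U$ of a damped step from $w^-$ with weight $b$ satisfies
\begin{equation}\label{eq:P}
\Psi_b(U)+\tfrac\theta2\|w-w^-\|^2\le\Psi_b(U')+\tfrac\theta2\|w'-w^-\|^2\qquad\text{for all }U'=(w',p')\in X .
\end{equation}
It can happen that $\Phi_b(w_0,p)=+\infty$ for all $p$, so the first step needs a separate argument.

\begin{proposition}\label{pr:first}
For all sufficiently small $b$, the output $U$ of every damped step from $w_0$ with weight $b$ satisfies $\Psi_b(U)\le\tau R^2/2$.
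\end{proposition}

\begin{proof}
The set $\cN=\{\xi\in Y_2:\ F\lambda\equiv0,\ \dot\lambda=M\lambda+N\mu\}$ is a closed subspace of $W$. Write $w_0=\hat w+\xi_0$ with $\xi_0\in\cN$ and $\hat w\perp\cN$. Then $\hat w$ is admissible and $\|\hat w\|<R$. For $\xi'\in\cN$, all multiples of $(0,\xi')$ belong to $\cK_b$, and $\la h(U),\xi'\ra=(w,\xi')$. Thus $w\perp\cN$ whenever $\Phi_b(U)<\infty$.

Let $(U,D)$ be a damped step from $w_0$. We have $\widehat S[(\hat w,0),D]\le\widehat S[U,D]$, and both $w$ and $\hat w$ are orthogonal to $\xi_0$. Hence
\[
\Phi_b(U)+\half\|w-\theta\hat w\|^2+\tfrac b2\|p\|^2\le\tfrac{\tau^2}2\|\hat w\|^2+(\hat w,\xi).
\]
By \eqref{eq:square}, this implies
\begin{equation}\label{eq:first}
\Psi_b(U)\le\tau J(\hat w)+(\hat w,\xi).
\end{equation}
Let $U_*$ be the optimal extremal of Proposition~\ref{pr:basic}(ii). Then $\|w_*\|\le R$, and $\|p_*\|\le c$ by \eqref{eq:G2}. Proposition~\ref{pr:prox}(i) gives $\|U-\bar U\|_b\le\|U_*-\bar U\|_b\le c$. By Proposition~\ref{pr:bound}, $\xi$ stays bounded in $Y_2$ as $b\to0$, while $F\lambda$ and $\dot\lambda-M\lambda-N\mu=L_x\xi+(F\lambda)x$ tend to zero in $L^2$. Every weak limit point of $\xi$ therefore lies in $\cN$. Hence $(\hat w,\xi)\to0$ along every sequence of steps with $b\to0$, and \eqref{eq:first} proves the claim.
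\end{proof}

\medskip\noindent\textbf{The damped scheme.}
\begin{enumerate}
\item Try the weights $b_0=1,\frac19,\frac1{81},\dots$ until a damped step $(U_1,D_1)$ from $w_0$ satisfies $\Psi_{b_0}(U_1)\le\tau R^2/2$. Set $k=0$.
\item If the step $(U_{k+1},D_{k+1})$ is interior, stop.
\item If $\|w_{k+1}-w_k\|\le b_k$, call the step a \emph{stall} and put $b_{k+1}=b_k/9$. Otherwise put $b_{k+1}=b_k$.
\item Increase $k$ by one, take a damped step $(U_{k+1},D_{k+1})$ from $w_k$ with weight $b_k$, and return to 2.
\end{enumerate}
The scheme is well defined by Propositions~\ref{pr:bound} and \ref{pr:first}.

\begin{theorem}\label{th:main}
Consider the QQR \eqref{eq:qqr} with $B$ and $C$ positive definite. Let $w_0$ be admissible, let $R>\|w_0\|$, and let $\tau$ satisfy \eqref{eq:tau}.
\begin{enumerate}
\item[(i)] Suppose that every extremal with $J\le R^2/2$ is nondegenerate. Then the damped scheme stops after finitely many steps. The DtP image of the last dual minimizer is an exact solution of \eqref{eq:pmp} with $J\le R^2/2$. For almost every $x^0$, the nondegeneracy hypothesis holds for all $R$.
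\item[(ii)] For arbitrary $x^0$, either the scheme stops at an extremal, or it has infinitely many stalls and the distance from their outputs to the set of extremals tends to zero.
\end{enumerate}
\end{theorem}

\begin{remark}
The reason for the rule is visible in \eqref{eq:sharp}. The function $\Phi_b$ penalizes the state equation with a coefficient of order one, and the remaining equations with a coefficient of order $\sqrt b$. For small $b$, the cost in $\Psi_b$ therefore carries the iterates past local minima of the residual. Close to a nondegenerate extremal the penalty dominates, since it grows linearly with the distance, and it forces an exact solution. The two effects can balance at a distance of order $\sqrt b$ from a saddle point of the cost. Proposition~\ref{pr:saddle} below is what prevents this balance from persisting as $b$ decreases.
\end{remark}

We first show that the output of a short step is almost an extremal.

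\begin{proposition}\label{pr:stall}
There is a constant $c$ with the following property. Let $(U,D)$ be a damped step from $w^-$ with weight $b\le1/c$, and assume
\begin{equation}\label{eq:short}
\|w^-\|\le R,\qquad\Psi_b(U)\le\tau R^2/2,\qquad\|w-w^-\|\le\sqrt b .
\end{equation}
Then
\[
\|p\|\le c,\qquad|F|\,\|\gamma\|_\infty\le\tfrac34,\qquad\Phi_b(U)+\|e(w)\|_*\le cb,\qquad\|\cE(U)\|_*\le c\sqrt b .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:short}, $\|U\|_b\le R$. Proposition~\ref{pr:bound} gives $\|\gamma\|_\infty\le c$ and $\|F\lambda\|_\infty\le c\sqrt b$. Put $H=\la h(U),\xi\ra$. By \eqref{eq:comp},
\begin{equation}\label{eq:split}
\Phi_b(U)=H-\la e(w),\gamma\ra .
\end{equation}
Since $(\gamma,0)\in\cK_b$, we also have $\Phi_b(U)\ge-\la e(w),\gamma\ra$. Hence $H\ge0$.

The second equation of \eqref{eq:dtpq} gives $H=(w,\xi)-b\|p\|^2$. Insert this and $w-\bar w=\tau w+\theta(w-w^-)$ into \eqref{eq:id}. With \eqref{eq:kappa} we find
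\[
\tau H+\tau b\|p\|^2+\|\xi\|^2=(p,F(\lambda,\lambda))-b(\gamma,p)-\theta(w-w^-,\xi)\le cb\|p\|+\sqrt b\,\|\xi\| .
\]
As $H\ge0$, Young's inequality yields $H\le cb$, $\|p\|\le c$ and $\|\xi\|\le c\sqrt b$.

The first equation of \eqref{eq:dtpq} now gives $\|e'(w)^*\gamma\|\le\tau R+c\sqrt b$. By \eqref{eq:G1} and \eqref{eq:tau}, $|F|\|\gamma\|_\infty\le\half+c\sqrt b\le\frac34$ for small $b$. Then \eqref{eq:split} and \eqref{eq:sharp} imply $\Phi_b(U)\le H+\frac34\Phi_b(U)$, so $\Phi_b(U)\le cb$. The bounds on $e$ and $\cE$ follow from \eqref{eq:sharp}.
\end{proof}

Next we compare the values of $\Psi$ before and after a reduction of the weight.

\begin{proposition}\label{pr:saddle}
Let $U_*=(w_*,p_*)$ be a nondegenerate extremal with $\|w_*\|\le R$. There is $\delta>0$ with the following property. Let $(U,D)$ be a damped step from $w^-$ with weight $b$ which is not interior and satisfies \eqref{eq:short}, and assume
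\[
\|w-w^-\|\le b\le\delta,\qquad\|U-U_*\|\le\delta .
\]
Let $U^+$ be the output of a damped step from $w$ with weight $b/9$. Then
\begin{equation}\label{eq:saddle}
\Psi_b(U)\ge\tau J(w_*)+\frac b2\|p\|^2,\qquad
\Psi_{b/9}(U^+)\le\tau J(w_*)+\frac b{18}\big(\|p\|^2-\delta\big).
\end{equation}
\end{proposition}

\begin{proof}
In this proof, constants may also depend on $U_*$. By Proposition~\ref{pr:basic}(iii) and the inverse function theorem, $\cE$ is a bi-Lipschitz map from a neighborhood $\mathcal O$ of $U_*$ onto a ball about $0$ in $Y^*$, and $\cE'$ has a uniformly bounded inverse on $\mathcal O$. Take $\delta$ so small that $U\in\mathcal O$ and Proposition~\ref{pr:stall} applies. Then $V:=U-U_*$ satisfies $\|V\|\le c\|\cE(U)\|_*\le c\sqrt b$. We abbreviate $\Phi=\Phi_b(U)$.

\emph{Step 1: a lower bound for $\Phi$.} Put $D_*=(-\tau p_*,0)\in Y$. By \eqref{eq:dtp} and \eqref{eq:mult}, for all $V'=(v',q')\in W\times L^2$,
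\begin{equation}\label{eq:two}
\begin{aligned}
\la\cE'(U)V',D\ra&=\tau(w,v')+\theta(w-w^-,v')+b(p,q')=\tau(w,v')+O(b\|V'\|),\\
\la\cE'(U_*)V',D_*\ra&=\tau(w_*,v').
\end{aligned}
\end{equation}
Subtraction gives $|\la\cE'(U)V',D-D_*\ra|\le c(\|V\|+b)\|V'\|$. Hence
\begin{equation}\label{eq:DD}
\|D-D_*\|_Y\le c\,(\|V\|+b)\le c\sqrt b .
\end{equation}
The step is not interior, so $\K(t)$ is singular for some $t$. Since $I+\gamma F\ge\frac14I$, this forces $|F\lambda(t)|^2\ge b/4$. The $\lambda$-component of $D_*$ is zero, so \eqref{eq:DD} yields $\sqrt b\le c(\|V\|+b)$. For small $b$ we conclude, using \eqref{eq:sharp}, that
\[
\sqrt b\le c\|V\|\le c\|\cE(U)\|_*\le c\,\Phi/\sqrt b .
\]
Put $\alpha=\la\cE(U),D_*\ra=-\tau\la e(w),p_*\ra$. By \eqref{eq:mult} and \eqref{eq:G1}, $\|p_*\|_\infty\le R\Lambda(R)$. So \eqref{eq:sharp} and \eqref{eq:tau} give $|\alpha|\le\Phi/2$, and therefore
\begin{equation}\label{eq:gap}
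\Phi+\alpha\ge b/c .
\end{equation}

\emph{Step 2: the value before the reduction.} Since $\cE$ is quadratic and $\cE(U_*)=0$,
\[
\cE'(U)V=\cE(U)+\half\cE''[V,V],\qquad\cE'(U_*)V=\cE(U)-\half\cE''[V,V].
\]
Add the two equations in \eqref{eq:two} with $V'=V$. By \eqref{eq:comp} and \eqref{eq:DD},
\begin{equation}\label{eq:cost}
\begin{aligned}
2\tau\big(J(w)-J(w_*)\big)&=\la\cE(U),D+D_*\ra+\half\la\cE''[V,V],D-D_*\ra+O(b^{3/2})\\
&=\alpha-\Phi+O(b^{3/2}).
\end{aligned}
\end{equation}
Consequently
\[
\Psi_b(U)=\tau J(w_*)+\tfrac b2\|p\|^2+\half(\Phi+\alpha)+O(b^{3/2}).
\]
Together with \eqref{eq:gap}, this proves the first inequality in \eqref{eq:saddle} for small $\delta$.

\emph{Step 3: the value after the reduction.} Because $\cE(\mathcal O)$ is a ball about $0$, there is $U'=(w',p')\in\mathcal O$ with
\[
e(w')=\tfrac13e(w),\qquad h(U')=h(U).
\]
It satisfies $\|U'-U\|\le c\|e(w)\|_*\le cb$. By \eqref{eq:scale}, $\Phi_{b/9}(U')=\Phi/3$. Both $U$ and $U'$ are within $c\sqrt b$ of $U_*$, so the second equation of \eqref{eq:two} gives
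\begin{align*}
\tau\big(J(w')-J(w)\big)&=\tau(w_*,w'-w)+O(b^{3/2})\\
&=\la\cE(U')-\cE(U),D_*\ra+O(b^{3/2})=-\tfrac23\alpha+O(b^{3/2}).
\end{align*}
We use $U'$ as the competitor in \eqref{eq:P} for the step that produces $U^+$. With \eqref{eq:cost},
\begin{align*}
\Psi_{b/9}(U^+)&\le\tau J(w_*)+\half(\alpha-\Phi)-\tfrac23\alpha+\tfrac13\Phi+\tfrac b{18}\|p\|^2+O(b^{3/2})\\
&=\tau J(w_*)+\tfrac b{18}\|p\|^2-\tfrac16(\Phi+\alpha)+O(b^{3/2}).
\end{align*}
The second inequality in \eqref{eq:saddle} follows from \eqref{eq:gap} after decreasing $\delta$ once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\psi_k=\Psi_{b_{k-1}}(U_k)\ge0$. Since $\Psi_b$ is nondecreasing in $b$, inequality \eqref{eq:P} with $U'=U_k$ gives
\begin{equation}\label{eq:desc}
\psi_{k+1}+\tfrac14\|w_{k+1}-w_k\|^2\le\psi_k\le\tau R^2/2\qquad(k\ge1).
\end{equation}
In particular $\|w_k\|\le R$ for all $k$. If the scheme stops, Proposition~\ref{pr:prox}(ii) shows that the last output is an extremal and is the DtP image of the last dual minimizer.

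Suppose that the scheme does not stop. Then $\psi_k$ decreases to a limit $\ell$, and $\|w_{k+1}-w_k\|\to0$. So the weight cannot be eventually constant, and there are infinitely many stalls. Let $U^{(j)}=(w^{(j)},p^{(j)})$, $j\ge0$, be their outputs. Stall $j$ has weight $b^{(j)}=9^{-j}b_0$. Since $b^{(j)}\le\sqrt{b^{(j)}}$, Proposition~\ref{pr:stall} applies for large $j$ and gives
\[
\cE(U^{(j)})\to0,\qquad\Psi_{b^{(j)}}(U^{(j)})=\tau J(w^{(j)})+O(b^{(j)}).
\]
By Proposition~\ref{pr:basic}(i), the sequence $(U^{(j)})$ is precompact. Its set $\Omega$ of limit points consists of extremals with $\|w_*\|\le R$ and $\tau J(w_*)=\ell$. This proves (ii).

Under the hypothesis of (i), every point of the compact set $\Omega$ is an isolated extremal, so $\Omega$ is finite. Choose one $\delta$ in Proposition~\ref{pr:saddle} for all its points. That proposition then applies to every stall with large index. Apply the first inequality of \eqref{eq:saddle} to stall $j+1$ and the second to stall $j$. As $\psi_k$ is nonincreasing,
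\[
\ell+\frac{b^{(j)}}{18}\|p^{(j+1)}\|^2\le\Psi_{b^{(j+1)}}(U^{(j+1)})\le\ell+\frac{b^{(j)}}{18}\big(\|p^{(j)}\|^2-\delta\big).
\]
Thus $\|p^{(j+1)}\|^2\le\|p^{(j)}\|^2-\delta$ for all large $j$, which is impossible. Hence the scheme stops. The last assertion of (i) is Proposition~\ref{pr:basic}(iv).
\end{proof}

\begin{remark}
\begin{enumerate}
\item If $F$ conserves energy, no admissible starting point has to be supplied. Given any $(\bar x,\bar u)\in L^2\times L^2$, fix the control $\bar u$ and apply Remark~\ref{rem:ivp}(1) with the base state $\bar x$. This yields an admissible $w_0$ in finitely many steps. For these systems and almost every $x^0$, finitely many convex dual problems therefore lead from an arbitrary base state to an exact extremal.

\item Under the hypothesis of Theorem~\ref{th:main}(i), only finitely many extremals have $J\le R^2/2$. If $R^2/2$ is smaller than the cost of every non-optimal extremal, the output is a global optimum. In general it may be a local minimum or a saddle point of the cost.

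\item We do not prove termination for the exceptional initial states, for singular $B$ or $C$, or for dynamics that are not quadratic.
\end{enumerate}
\end{remark}

\section{The number of convex problems}\label{sec:count}

The proof of Theorem~\ref{th:main} gives no useful bound on the number of steps. To obtain one, we modify the scheme in two ways. A step now counts as a stall if $\|w_{k+1}-w_k\|\le\sqrt{b_k}$. After each stall we take one \emph{trial step} from the base state $U_{k+1}$ with weight $1$. If the trial step is interior we stop, and otherwise we discard it.

We measure nondegeneracy by
\[
\sigma:=\inf\big\{\|\cE(U)\|_*+\beta(U):\ U\in X,\ \|w\|\le R\big\},\qquad\beta(U):=\inf_{\|V\|=1}\|\cE'(U)V\|_* .
\]
The function $\beta$ is Lipschitz with constant $\omega=2c_0|F|$. By Proposition~\ref{pr:basic}(i) and (iii), $\sigma>0$ if and only if the hypothesis of Theorem~\ref{th:main}(i) holds. The scheme does not use the value of $\sigma$.

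\begin{theorem}\label{th:count}
Under the assumptions of Theorem~\ref{th:main}(i), the modified scheme stops at an exact extremal after at most $c\,(b_0^{-1}+\sigma^{-4})$ steps. The constant $c$ depends only on $R$, $\tau$ and the structural constants.
\end{theorem}

\begin{proof}
We begin with a local exactness statement of the kind proved in finite dimensions in \cite{MKLA,CAPT}. Suppose that
\begin{equation}\label{eq:kant}
\beta:=\beta(\bar U)>0,\qquad\|\cE(\bar U)\|_*\le\beta^2/(8\omega).
\end{equation}
Then $\cE'(\bar U)$ is invertible by Proposition~\ref{pr:basic}(iii). The map
\[
V\mapsto-\cE'(\bar U)^{-1}\big(\cE(\bar U)+\half\cE''[V,V]\big)
\]
sends the ball of radius $\rho=\beta/(4\omega)$ into itself, with Lipschitz constant at most $1/4$. So there is an extremal within distance $\rho$ of $\bar U$. By Proposition~\ref{pr:prox}(i), every step $(U,D)$ from $\bar U$ with weight $1$ has $\|U-\bar U\|\le\rho$. Hence $\cE'(U)$ is invertible with $\beta(U)\ge\frac34\beta$, and \eqref{eq:dtp} gives $\|D\|_Y\le1/(3\omega)$. The step is therefore interior.

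Since $b_0\le1$, we may replace $\sigma$ by $\min\{\sigma,1\}$. Inequality \eqref{eq:desc} remains valid for the modified scheme. By Proposition~\ref{pr:stall}, there is $b_*=\sigma^4/c$ such that the output $\bar U$ of every stall with weight at most $b_*$ satisfies
\[
\|\cE(\bar U)\|_*\le\min\{\sigma/2,\ \sigma^2/(32\omega)\}.
\]
Then $\beta(\bar U)\ge\sigma/2$, so \eqref{eq:kant} holds and the trial step stops the scheme. All weights used are therefore at least $\underline b=\min\{b_0,b_*/9\}$.

By \eqref{eq:desc}, each step with $k\ge1$ that is not a stall, except possibly the last, lowers $\psi_k$ by at least $\underline b/4$. There are at most $1+2\tau R^2/\underline b$ such steps. The numbers of stalls, of trial steps and of attempts at the first step are each at most $1+\log_9(1/\underline b)$.
\end{proof}

\begin{remark}
The dimensions $n$ and $m$ enter the bound only through the quantities listed. These can depend on the dimension, and $c$ can grow exponentially with $T$ and $R$. The initial weight is easy to estimate when the zero control is admissible and $|y|\le\kappa'|Fy|$ for all $y$, as for the Lorenz system. Start from $u=0$. In \eqref{eq:first} we then have $\hat w=w_0$ and $(\hat w,\xi)\le c\|\lambda\|_\infty\le c\kappa'\sqrt b$. Hence $b_0^{-1}\le1+c\,(\kappa')^2(R^2-\|w_0\|^2)^{-2}$.
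\end{remark}

\section{An example in which the undamped scheme is trapped}\label{sec:example}

We use the nonlinearity of the Lorenz system. Fix $T>0$, define $\varrho>0$ by $\varrho^2(T-\tanh T)=2$, and consider
\begin{equation}\label{eq:ex}
\begin{aligned}
&\text{minimize}\quad\half\int_0^T(|x|^2+u^2)\,dt+\half x_2(T)^2\\
&\text{subject to}\quad\dot x_1=u,\quad\dot x_2=-x_1x_3,\quad\dot x_3=x_1x_2,\qquad x^0=(0,\varrho\cos\phi_0,\varrho\sin\phi_0).
\end{aligned}
\end{equation}
Let $\phi_0=\phi^\circ-\epsilon$, where $\phi^\circ=\pi/6-\sqrt3/2$.

\begin{proposition}\label{pr:trap}
Fix a weight $b\in(0,1]$. For all sufficiently small $\epsilon>0$, problem \eqref{eq:ex} has exactly one extremal, and this extremal is nondegenerate. There is nevertheless a nonempty open set of base states from which the undamped scheme never stops and stays at a positive distance from the extremal.
\end{proposition}

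\begin{proof}
Every control is admissible, and $(x_2,x_3)$ rotates with angular velocity $x_1$. With $\phi=\phi_0+\int_0^Tx_1\,dt$, the cost is
\[
\half\int_0^T(x_1^2+\dot x_1^2)\,dt+\half\varrho^2(T+\cos^2\phi).
\]
The gradient of the cost with respect to $u$ is $u-N^Tp$. So the extremals are its critical points, and an extremal is nondegenerate if the second variation has trivial kernel. The critical points are given by
\[
x_1(t)=\frac{\varrho^2}2\sin(2\phi)\Big(1-\frac{\cosh(T-t)}{\cosh T}\Big),\qquad \chi(\phi):=\phi-\sin2\phi=\phi_0 .
\]
Linearizing the same calculation shows that the kernel is trivial when $\chi'(\phi)\ne0$.

On $[-\pi/6,\infty)$ we have $\chi\ge\phi^\circ$, with equality only at $\pi/6$. On $(-5\pi/6,-\pi/6)$ we have $\chi'>0$. On $(-\infty,-5\pi/6]$ we have $\chi\le1-5\pi/6<\phi^\circ-\pi/6$. For $0\le\epsilon<\pi/6$ there is therefore exactly one root below $-\pi/6$, and it is simple. Call the corresponding extremal $U^\epsilon$. For $\epsilon>0$ there is no other root. For $\epsilon=0$ there is one more extremal $U^\circ$, with $\phi=\pi/6$. The values of $\int_0^Tx_1\,dt$ at $U^\epsilon$ and at $U^\circ$ differ by more than $\pi/6$. Hence
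\[
\|U^\epsilon-U^\circ\|_b>2\rho,\qquad\rho:=\pi/(12\sqrt T).
\]

For $\epsilon=0$, the closed shell $\Sigma=\{\rho/2\le\|U-U^\circ\|_b\le\rho\}$ contains no extremal. By Proposition~\ref{pr:basic}(i), $\|\cE\|_*$ is bounded away from zero on $\Sigma$. Changing $\epsilon$ changes $\cE$ only through the term $x^0\cdot\gamma(0)$. By \eqref{eq:sharp}, there is thus $\eta>0$ such that $\Phi_b\ge\eta$ on $\Sigma$ for all small $\epsilon$.

The eigenvalues of $\gamma F$ are $0$ and $\pm(\gamma_2^2+\gamma_3^2)^{1/2}$, so $\gamma_2^2+\gamma_3^2\le1$ on $\cK_b$. The point $U^\circ$ violates only the initial condition for $(x_2,x_3)$, and by at most $\varrho\epsilon$. Hence $\Phi_b(U^\circ)\le\varrho\epsilon$.

Let $\|U_0-U^\circ\|_b^2<2\epsilon$. Proposition~\ref{pr:prox}(i) with the competitor $U^\circ$, followed by \eqref{eq:desc0}, gives
\[
\Phi_b(U_{k+1})+\half\|U_{k+1}-U_k\|_b^2\le(1+\varrho)\epsilon\qquad(k\ge0).
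\]
If $(1+\varrho)\epsilon<\min\{\eta,\rho^2/8\}$, the iterates can neither enter $\Sigma$ nor jump across it. They remain within $\rho/2$ of $U^\circ$. There is no extremal in that ball, so no step is interior.
\end{proof}

For the same problem, Theorem~\ref{th:main} shows that the damped scheme, started from any control, reaches the optimal control exactly after finitely many steps.

\begin{thebibliography}{99}

\bibitem{Ac} A.~Acharya, A dual variational principle for nonlinear dislocation dynamics, \emph{J. Elasticity} 154 (2023).

\bibitem{AG} A.~Acharya and J.~Ginster, A convex variational principle for the necessary conditions of classical optimal control, arXiv:2502.15973.

\bibitem{AKS} A.~Acharya, S.~Kar and N.~Sukumar, The adaptive variational dual method for nonlinear nonsquare algebraic equations, arXiv:2612.17423.

\bibitem{ASZ} A.~Acharya, B.~Stroffolini and A.~Zarnescu, Variational dual solutions for incompressible fluids, arXiv:2409.04911.

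\bibitem{BLP} R.~Bonalli, T.~Lew and M.~Pavone, Analysis of theoretical and numerical properties of sequential convex programming for continuous-time optimal control, arXiv:2009.05038.

\bibitem{Br} Y.~Brenier, The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem, \emph{Comm. Math. Phys.} 364 (2018), 579--605.

\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~A.~Parrilo and R.~R.~Thomas, On the local stability of semidefinite relaxations, \emph{Math. Program.} 193 (2022).

\bibitem{DG} G.~Di Pillo and L.~Grippo, A new class of augmented Lagrangians in nonlinear programming, \emph{SIAM J. Control Optim.} 17 (1979), 618--628.

\bibitem{ET} I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, 1976.

\bibitem{Fe} M.~C.~Ferris, Finite termination of the proximal point algorithm, \emph{Math. Program.} 50 (1991), 359--366.

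\bibitem{LHPT} J.-B.~Lasserre, D.~Henrion, C.~Prieur and E.~Tr\'elat, Nonlinear optimal control via occupation measures and LMI-relaxations, arXiv:math/0703377.

\bibitem{LM} J.~Lemoine and A.~M\"unch, A fully space-time least-squares method for the unsteady Navier--Stokes system, \emph{J. Math. Fluid Mech.} 23 (2021).

\bibitem{MAKA} R.~Madani, M.~Ashraphijuo, M.~Kheirandishfard and A.~Atamt\"urk, Parabolic relaxation for quadratically-constrained quadratic programming, Part II: Theoretical and computational results, arXiv:2208.03625.

\bibitem{MKLA} R.~Madani, M.~Kheirandishfard, J.~Lavaei and A.~Atamt\"urk, Penalized semidefinite programming for quadratically-constrained quadratic optimization, arXiv:2004.14328.

\bibitem{Te} R.~Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\bibitem{Vo} D.~Vorotnikov, Dafermos' principle and Brenier's duality scheme for defocusing dispersive equations, arXiv:2501.05389.

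\bibitem{VA} D.~Vorotnikov and A.~Acharya, On the variational dual formulation of the Nash system and an adaptive convex gradient-flow approach to nonlinear PDEs, arXiv:2512.12878.

\end{thebibliography}
\end{document}
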